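# Federated Learning with Compression and Local Steps: The Optimal Number of Rounds for Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression and local computation are the two standard ways to reduce communication in federated learning. We determine how they combine. Consider $m$ clients with smooth convex losses, independent unbiased compressors of variance $q$, and $\tau$ stochastic gradients per client and round. Up to logarithmic factors, the optimal number of rounds is
$$q+\Big(1+\frac{q}{\sqrt m}\Big)\sqrt{\lambda}+\frac{\sqrt\kappa}{\tau}+\frac Nm+\min\Big\{N,\ \sqrt\kappa+\sqrt{\frac{qN\sqrt\kappa}{m}}\Big\}.$$
Here $\kappa$ is the condition number, $N$ is the number of rounds one client needs to average out its gradient noise, and $\lambda\le\kappa$ is the gradient diversity that remains after ideal gradient tracking. A new algorithm attains this bound, and no zero-respecting algorithm improves on it. With exact gradients, compression multiplies only the diversity, and local computation alone pays for the conditioning. With noisy gradients, there are regimes in which the optimal method is polynomially faster than both minibatch methods and a single machine.

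## 1 Introduction

A federated algorithm can send shorter messages, or it can compute more between messages. Haddadpour, Kamani, Mokhtari and Mahdavi [1] asked how these two savings are related. Their method `FedCOMGATE` combines local steps, unbiased compression and gradient tracking. On strongly convex problems it needs $\tilde O((1+q)\kappa)$ rounds, under an extra assumption on the compressor that they relate to gradient diversity.

Two boundary cases have since been settled (Table 1). For exact gradients and arbitrary heterogeneity, the optimal rate is $q+(1+q/\sqrt m)\sqrt\kappa$, attained without local steps [2, 3]. For identical clients and no compression, the better of minibatch and single-machine accelerated SGD is optimal [4]. Neither result gives a reason to combine the two techniques. Known combinations such as [6] do not beat the rate of [2].

| Reference | Setting | Rounds |
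|---|---|---|
| `FedCOMGATE` [1] | Assumption 5 of [1], large $\tau$ | $(1+q)\kappa$ |
| NEOLITHIC [5] | $\tau=1$ | $(1+q)\sqrt\kappa+N/m$ |
| LoCoDL [6] | $\sigma=0$, large $\tau$ | $(1+q)(1+\frac qm)+\sqrt{(1+q)(1+\frac qm)\kappa}$ |
| ADIANA [2, 3] | $\sigma=0$ | $q+(1+q/\sqrt m)\sqrt\kappa$ |
| Woodworth et al. [4] | $q=0$, identical clients | $1+\sqrt\kappa/\tau+N/m+\min\{N,\sqrt\kappa\}$ |

*Table 1: Earlier bounds, without logarithmic factors. Here $\sigma^2$ is the gradient variance, $\mu$ the strong convexity constant, $\epsilon$ the accuracy, and $N=\sigma^2/(\tau\mu\epsilon)$.*

We solve the general problem for convex clients. Heterogeneity enters through one number, the *tracked diversity* $\lambda$. It compares the local gradients with the global one after a fixed vector has been subtracted from each. The value $\lambda=\kappa$ is always valid, so no problem is excluded. It can also be far smaller than $\kappa$ for clients whose Hessians are very different.

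| Setting | Optimal number of rounds |
|---|---|
| arbitrary heterogeneity ($\lambda=\kappa$) | $q+(1+q/\sqrt m)\sqrt\kappa+N/m+\sqrt{qN\sqrt\kappa/m}$ |
| $\sigma=0$ | $q+(1+q/\sqrt m)\sqrt\lambda+\sqrt\kappa/\tau$ |
| $\sigma=0$ and $\lambda=m\le\kappa$ (see Remark 1) | $q+\sqrt m+\sqrt\kappa/\tau$ |

*Table 2: Special cases of Theorems 5.1 and 5.2, without logarithmic factors.*

**Contributions.**

- *Upper bound.* Our algorithm `FedLADDER` attains the rate in the abstract for strongly convex, convex Polyak–Łojasiewicz (PL) and general convex objectives. Given enough local steps, it replaces $\kappa$ by $\lambda$ in the best known rate. For bounded $\lambda$, the dependence on $\kappa$ drops from polynomial to polylogarithmic.
- *Lower bound.* We match the rate in all parameters at once, up to logarithmic factors, for zero-respecting algorithms.
- *A provable gain from combining the techniques.* Under compression, the dichotomy of [4] fails for heterogeneous clients. The optimal method uses separate local and global learning rates, and we determine their best ratio.

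## 2 Problem Setup

There are $m\ge2$ clients and a server. Starting from $w=0$, they solve
$$\min_{w\in\mathbb R^d} f(w):=\operatorname{avg}_j f_j(w),\qquad \operatorname{avg}_j:=\frac1m\sum_{j=1}^m .$$
In each *round*, every client makes at most $\tau$ sequential stochastic gradient queries at points of its choice. It then applies a compressor $Q$ to one vector and sends the result, which it also sees, to the server. The round ends with an uncompressed broadcast. Our algorithm broadcasts $O(1)$ vectors per round, while the lower bound allows any number. After $R$ rounds the server outputs $\hat w$, and we require $\mathbb E f(\hat w)-f^*\le\epsilon$.

The $f_j$ are convex and $L$-smooth. The assumptions are stated in Section 5.

## 3 Accelerated Local Updates with Compression

This section gives two solvers for the proximal problem
$$z=\arg\min_x\ f(x)+\tfrac S2\|x-c\|^2. \tag{1}$$
As in [1], client $j$ holds a tracking vector $\delta_j$, and $\sum_j\delta_j=0$. It works with $\phi_j(x)=f_j(x)-\langle\delta_j,x\rangle$, so that $f=\operatorname{avg}_j\phi_j$. Both solvers let client $j$ deviate from the global model by a penalized offset $u_j$:
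$$\Psi(x,u)=\operatorname{avg}_j\Big[\phi_j(x+u_j)+\tfrac\rho2\|u_j\|^2\Big]+\tfrac S2\|x-c\|^2,\qquad \rho=\chi S. \tag{2}$$
Their inputs are $S$, $c$, a starting point $x$, a ratio $\chi\ge2$ and a tolerance $\nu>0$.

We use the compressor in two ways. The routine $\mathtt{Send}(a,\xi)$, taken from [16], transmits a vector $a$ with relative error $\xi$. It starts from $v=0$ and repeats $v\leftarrow v+Q(a-v)/(1+q)$ for $\lceil2(1+q)\ln(1/\xi)\rceil$ rounds. Second, if reference vectors $v_j$ have already been transmitted, then $b$ rounds give the unbiased estimate
$$\mathtt{Agg}(p)=\operatorname{avg}_j\Big[v_j+\frac1b\sum_{i=1}^bQ(p_j-v_j)\Big] \tag{3}$$
of $\operatorname{avg}_jp_j$, where all compressions are independent.

Both solvers run the following variant of Katyusha [14, 15] on an $S$-strongly convex, $M$-smooth function $\Phi$.

> **Algorithm 1:** $\mathtt{ACC}(\Phi,X_0,\beta,\xi)$
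>
> 1. Set $\alpha=\frac12\sqrt{S/M}$, $\;T=\lceil\frac4\alpha\ln\frac{8M}{S\xi^2}\rceil$ and $X=Z=W=X_0$.
> 2. Draw $T$ coins with heads probability $\beta+\alpha/2$. Redraw all of them until at most $(2\beta+\alpha)T$ are heads.
> 3. For $t=1,\dots,T$:
>    - Set $Y=\alpha Z+\beta W+(1-\alpha-\beta)X$ and obtain an estimate $\tilde g$ of $\nabla\Phi(Y)$.
>    - If coin $t$ is heads, set $W\leftarrow X$.
>    - Set $X\leftarrow Y-\tilde g/(2M)$ and $Z\leftarrow(Z+\alpha Y-\alpha\tilde g/S)/(1+\alpha)$.
> 4. Return $X$.

Both solvers take $\xi=1/\sqrt\chi$ and use the precision $\xi_0=S/(32L\sqrt\chi)$. They renew the reference vectors $v_j$ at the start and whenever a coin is heads.

**The solver `LocalProx`.** Here the clients minimize over their offsets. This gives the Moreau envelopes $e_j(x)=\min_u\{\phi_j(x+u)+\frac\rho2\|u\|^2\}$. We run `ACC` from $x$ on $\Phi=\operatorname{avg}_je_j+\frac S2\|\cdot-c\|^2$, with
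$$M=2\rho,\qquad \beta=\frac1{2\sqrt m},\qquad b=1+\lfloor q/\sqrt m\rfloor .$$
Client $j$ computes an estimate $p_j$ of $\nabla e_j(Y)$ by the local routine of Lemma C.5, with parameters $\xi_0$ and $\nu_0=\nu/\sqrt{400\alpha}$. The server uses $\tilde g=\mathtt{Agg}(p)+S(Y-c)$. The references are $v_j=\mathtt{Send}(p_j',\xi_0)$, where $p'_j$ is the output of the same routine at $W$.

**The solver `LocalDrift`$(\gamma)$.** When gradients are noisy, inexact local minimization creates a bias that averaging cannot remove. The second solver therefore lets the offsets move slowly. Fix $\gamma\in[1,m]$ with $2\gamma\le\chi$. We run `ACC` on $\Psi$ itself, from $(x,0)$, in the norm
$$\|(x,u)\|^2=\|x\|^2+\gamma\operatorname{avg}_j\|u_j\|^2, \tag{4}$$
with
$$M=2L+\frac\rho\gamma,\qquad \beta=\frac12\sqrt{\frac\rho{mM}},\qquad b=1+\Big\lfloor\frac{3\gamma q}m+12\beta q\Big\rfloor .$$
The server stores the $x$-components of all iterates, and client $j$ stores the $u_j$-components. At $Y=(x^Y,u^Y)$, client $j$ computes a minibatch estimate $p_j$ of $\nabla\phi_j(x^Y+u_j^Y)$ with variance at most $\sigma_1^2=\gamma\nu^2/(48\alpha)$. The gradient estimate in the norm (4) is
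$$\tilde g_x=\mathtt{Agg}(p)+S(x^Y-c),\qquad \tilde g_{u_j}=(p_j+\rho u_j^Y)/\gamma .$$
The references are $v_j=\mathtt{Send}(-\rho u_j^W,\xi_0)$. The solver returns the $x$-component of the final iterate.

Thus $\gamma$ is the ratio of the global to the local learning rate, as in [1]. A large $\gamma$ keeps gradient noise out of the offsets. A small $\gamma$ lets the offsets absorb large local gradients, which reduces the compression noise.

## 4 Gradient Tracking along a Regularization Ladder

The minimizer of (2) is close to $z$ when the vectors $\nabla\phi_j(z)$ are small. Tracking provides this if the $\delta_j$ were computed at a point with a small global *gradient*. The solvers, however, only return a point at a small *distance* from $z$. Converting distance to gradient by smoothness would lose a factor $\kappa$.

We avoid this loss with recursive regularization [12, 13], solving (1) for $S=S_0,2S_0,4S_0,\dots$ until $S\ge L$. The key observation is that the exact solution at every level has a small global gradient. One set of tracking vectors therefore serves all levels, and each level has condition number only $O(\chi)$.

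> **Algorithm 2:** $\mathtt{FedLADDER}(\Lambda,J)$
>
> Set $S_k=2^k\mu/64$, $\;K=\lceil\log_2(64\kappa)\rceil$, $\;\theta=\frac1{4(K+1)}$, $\;\chi=(44/\theta)^2\Lambda$ and $\nu=\frac\theta2\sqrt{\mu\epsilon}$. Initialize $w=0$ and $\hat h_j=0$. Repeat $J$ times:
>
> 1. Client $j$ computes a minibatch estimate $a_j$ of $\nabla f_j(w)$ with variance at most $\Lambda\mu\epsilon$. It sets $\hat h_j\leftarrow\hat h_j+\mathtt{Send}(a_j-\hat h_j,1/11)$.
> 2. The server broadcasts $\operatorname{avg}_i\hat h_i$. Client $j$ sets $\delta_j=\hat h_j-\operatorname{avg}_i\hat h_i$.
> 3. Set $c_0=x_0=w$. For $k=0,\dots,K$, let $x_{k+1}$ be the output of the chosen solver on $(S_k,c_k,x_k,\chi,\nu)$, and set $c_{k+1}=(c_k+x_{k+1})/2$.
> 4. Set $w\leftarrow x_{K+1}$.
>
> Return $\hat w=w$.

**Comparison with `FedCOMGATE` [1] and SCAFFOLD [7].** Those methods update the tracking vectors in every round, and their basic analyses keep local steps within a horizon of order $1/L$. `FedLADDER` updates them once per halving of the gradient. Its local problems have regularization ranging from about $\Lambda\mu$ to $\Lambda L$.

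**Comparison with ADIANA [2, 3].** ADIANA compresses differences of gradients of $L$-smooth functions, which leads to the term $q\sqrt{\kappa/m}$. In our solvers, the reference vectors only follow gradients of $\rho$-smooth functions, which leads to $q\sqrt{\chi/m}$.

## 5 Convergence Analysis

**Assumption 1 (Convexity and smoothness).** Each $f_j$ is convex and $L$-smooth, $f$ has a minimizer $w^*$, and $\operatorname{avg}_j\|\nabla f_j(0)\|^2\le G_0^2$.

**Assumption 2 (Compression).** For every $x$, $\mathbb EQ(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le q\|x\|^2$. Every call uses independent randomness.

**Assumption 3 (Bounded variance).** A query by client $j$ at $x$ returns an unbiased estimate of $\nabla f_j(x)$ with variance at most $\sigma^2$. Every query uses independent randomness.

**Assumption 4 (Tracked diversity).** There are $\lambda\ge1$, $\zeta\ge0$ and vectors $h_1,\dots,h_m$ such that
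$$\operatorname{avg}_j\|\nabla f_j(w)-h_j\|^2\le\lambda\|\nabla f(w)\|^2+\zeta^2\qquad\text{for all }w.$$

The algorithm does not know the $h_j$. With $h_j=0$, this is the usual bounded gradient dissimilarity [7]. The choice $h_j=\nabla f_j(w^*)$ gives further cases. For these, write $x_j=\nabla f_j(w)-\nabla f_j(w^*)$.

- If $f$ is $\mu$-PL, then $\operatorname{avg}_j\|x_j\|^2\le2L(f(w)-f^*)\le\kappa\|\nabla f(w)\|^2$. So $(\lambda,\zeta)=(\kappa,0)$ is *always* valid.
- If $\sum_{i\ne j}\langle x_i,x_j\rangle\ge0$ for all $w$, then $(\lambda,\zeta)=(m,0)$ is valid. This covers losses that are separable in a common unknown orthonormal basis, such as quadratics with commuting Hessians. Their Hessians may differ by $\Theta(L)$.

**Remark 1.** Assumption 5 of [1] reads $\mathbb E\big[\|\operatorname{avg}_jQ(x_j)\|^2-\|Q(\bar x)\|^2\big]\le G_q$, where $\bar x=\operatorname{avg}_jx_j$. Take independent compressors with variance exactly $q\|x\|^2$ and $q>0$, such as random sparsification. The left side then equals $\frac qm\operatorname{avg}_j\|x_j\|^2-q\|\bar x\|^2$. At the ideally tracked gradients $x_j$ above, their assumption is therefore Assumption 4 with $\lambda=m$ and $\zeta^2=mG_q/q$.

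For $0<\mu\le L$, define
$$\kappa=\frac L\mu,\qquad N=\frac{\sigma^2}{\tau\mu\epsilon},\qquad \lambda_\epsilon=\min\Big\{\kappa,\ \lambda+\frac{\zeta^2}{\mu\epsilon}\Big\},$$
$$R_\star=q+\Big(1+\frac q{\sqrt m}\Big)\sqrt{\lambda_\epsilon}+\frac{\sqrt\kappa}\tau+\frac Nm+\min\Big\{N,\ \sqrt\kappa+\sqrt{\frac{qN\sqrt\kappa}m}\Big\}. \tag{5}$$

### 5.1 Convergence of `FedLADDER`

**Theorem 5.1.** *Let Assumptions 1–4 hold. There is an absolute constant $C$ such that, with the parameters chosen in Appendix C, `FedLADDER` achieves $\mathbb Ef(\hat w)-f^*\le\epsilon$ within*
$$C\,R_\star\cdot\log^C(2\kappa m)\cdot\log\Big(2+\frac{G_0^2}{\mu\epsilon}\Big)$$
*rounds in each of the following cases.*

- ***Strongly convex or PL:*** *$f$ is $\mu$-PL.*
- ***Convex:*** *$\|w^*\|\le D$ and $\epsilon\le LD^2$. Here $\mu:=\epsilon/D^2$, and the algorithm is applied to $f_j+\frac\mu2\|\cdot\|^2$.*

For $\tau\ge\sqrt\kappa+\sigma^2/(\mu\epsilon)$, the bound is $\tilde O(q+(1+q/\sqrt m)\sqrt{\lambda_\epsilon})$. In the situation of Remark 1 with $G_q=0$, this is $\tilde O(q+\sqrt m)$, compared with $\tilde O((1+q)\kappa)$ in [1]. Unlike [1], we require convex clients in the PL case.

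### 5.2 A matching lower bound

Following [22], we call a possibly randomized algorithm *zero-respecting* if it obeys two rules.

1. A client only queries and compresses vectors supported on coordinates that were nonzero in its earlier gradients, its earlier messages, or a broadcast.
2. The server only broadcasts and outputs vectors supported on coordinates that were nonzero in a received message.

This class contains the linear-span algorithms considered in [2], and it contains `FedLADDER`.

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Fix any values of the parameters with $\kappa\ge C$ and $G_0^2\ge C(\kappa+m)\mu\epsilon$. Consider either of these classes:*

- ***Strongly convex:*** *every $f_j$ is $\mu$-strongly convex.*
- ***Convex:*** *$\|w^*\|\le D$, with $\mu:=\epsilon/D^2$.*

*Suppose a zero-respecting algorithm achieves $\mathbb Ef(\hat w)-f^*\le\epsilon$ in $R$ rounds, in every dimension, for all functions in the class and all oracles and compressors satisfying Assumptions 1–4. Then $R\ge cR_\star/\log(2m)$.*

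As in [2], the theorem concerns the worst compressor allowed by Assumption 2. It is not a bound on the number of bits used by specially designed codes.

**Remark 2 (The price of a statistical speedup).** Suppose we want $R\le N/s$, a speedup by a factor $s\gg\log m$ over one client. Theorem 5.2 then forces $R=\tilde\Omega((1+sq/m)\sqrt\kappa)$. By (11) below, `LocalDrift` with $\gamma=s\le m$ pays this price and no more. Compression adds nothing to the price while $s\le m/q$. A full linear speedup costs $(1+q)\sqrt\kappa$ rounds.

**Remark 3 (Neither baseline is optimal).** Call an algorithm a *minibatch method* if it queries gradients only at points broadcast by the server. For $\lambda=m$, zero-respecting minibatch methods need $\Omega(q\sqrt{\kappa/m})$ rounds, whatever $\tau$ is (Appendix D.4). Now take $\tau=1$, $q=\lambda=m$, $\zeta=0$, $\kappa=m^2$ and $N=m^{4/3}$. Minibatch methods need $m^{3/2}$ rounds, and the single-machine rate is $m^{4/3}$. With the same computation per round, `FedLADDER` needs $\tilde O(m^{7/6})$.

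## 6 Conclusion

Formula (5) describes, up to logarithmic factors, how compression, local computation, heterogeneity and noise interact for convex clients. Local steps remove the condition number from the cost of heterogeneity. The condition number returns only when the clients must pool their samples. We have not optimized the logarithmic factors. It remains open to extend the lower bound beyond zero-respecting algorithms, and the upper bound to nonconvex clients or compressed broadcasts.

# Appendix

Appendix A discusses further related work and Appendix B fixes notation. Appendix C proves Theorem 5.1, and Appendix D proves Theorem 5.2. Two proofs are deferred to Appendix E.

## A Additional Related Work

**Local computation.** ProxSkip [8] reaches $\sqrt\kappa$ rounds by local steps, which is optimal for arbitrary heterogeneity [9]. Rates below $\sqrt\kappa$ are known under Hessian similarity [9, 10, 11]. Similarity with constant $\delta$ implies Assumption 4 with $\lambda=1+\delta^2/\mu^2$. It is a stronger assumption and permits the faster rate $\sqrt{\delta/\mu}$ of [10]. Gradient diversity was introduced in [21].

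Moreau envelopes of client losses are used in [17, 18]. Novoselov et al. [19] accelerate over such envelopes for identical clients under interpolation. The objective (2) is that of elastic averaging [20].

**Compressed communication.** The closest results are [2] and [4], whose rates are the cases $(\sigma=0,\ \lambda=\kappa)$ and $(q=\zeta=0,\ \lambda=1)$ of (5). A term coupling compression and gradient noise appears, for homogeneous nonconvex problems, in [24, 25]. Our analysis of `LocalDrift` pays for multiplicative noise with the decrease of a gradient step, as in [26].

**Lower bounds.** We use the split chain of [9], random erasures in the spirit of [2], and the randomly hidden coordinate of [4, 23]. The new step is the count in Appendix D.3, which treats erasures, noise and local progress together.

## B Some Definitions and Notation

A function $f$ is $\mu$-PL if $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$ for all $w$. Every $\mu$-strongly convex function is $\mu$-PL.

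For a random vector, $\operatorname{rms}(a)=(\mathbb E\|a\|^2)^{1/2}$. For a family indexed by the clients, $\operatorname{rms}(a_j)=(\mathbb E\operatorname{avg}_j\|a_j\|^2)^{1/2}$. Both satisfy the triangle inequality.

A minibatch gradient of variance at most $v$ takes $1+\lfloor\sigma^2/v\rfloor$ queries, and $k$ queries take $\lceil k/\tau\rceil$ rounds. We write $\hat q=q/(bm)$. Given $p$ and $v$, the variance of (3) is at most $\hat q\operatorname{avg}_j\|p_j-v_j\|^2$.

Let $e$ be the Moreau envelope, with parameter $\rho$, of a smooth convex $\phi$. Then $e$ is convex and $\rho$-smooth. The point $y'=y-\nabla e(y)/\rho$ satisfies
$$e(y)=\phi(y')+\frac{\|\nabla e(y)\|^2}{2\rho},\qquad \nabla\phi(y')=\nabla e(y).$$
Monotonicity of $\nabla\phi$ between $y$ and $y'$ gives $\|\nabla e(y)\|\le\|\nabla\phi(y)\|$.

## C Results for the Upper Bound

We begin with the intermediate lemmas.

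**Lemma C.1.** *The output $v$ of $\mathtt{Send}(a,\xi)$ satisfies $\mathbb E\|v-a\|^2\le\xi^2\|a\|^2$.*

*Proof.* Assumption 2 gives $\mathbb E\|r-Q(r)/(1+q)\|^2\le(1-\frac1{1+q})\|r\|^2$. Apply this to $r=a-v$ in each round. ∎

**Lemma C.2 (Ladder).** *Let $\phi$ be convex and $L$-smooth, and let $S_k=2^kS_0$ with $S_K\ge L$. For arbitrary points $c_0,x_1,\dots,x_{K+1}$, put*
$$c_{k+1}=\frac{c_k+x_{k+1}}2,\qquad z_k=\arg\min\Big\{\phi+\frac{S_k}2\|\cdot-c_k\|^2\Big\},\qquad r_k=S_k\|x_{k+1}-z_k\|.$$
*Then:*

1. *$S_{k+1}\|x_{k+1}-z_{k+1}\|\le3r_k$.*
2. *$\|\nabla\phi(z_k)-\nabla\phi(z_0)\|\le\sum_{i<k}r_i$.*
3. *Both $\|\nabla\phi(x_{K+1})-\nabla\phi(z_0)\|$ and $S_0\|x_{K+1}-z_0\|$ are at most $\sum_{i\le K}r_i$.*

*Proof.* Subtracting consecutive optimality conditions $\nabla\phi(z_k)=S_k(c_k-z_k)$ gives
$$\big[\nabla\phi(z_{k+1})-\nabla\phi(z_k)\big]+S_{k+1}(z_{k+1}-z_k)=S_k(x_{k+1}-z_k).$$
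By convexity, the two terms on the left have a nonnegative inner product. Hence each has norm at most $r_k$. All three claims follow from the triangle inequality. For the last one we also use $\|\nabla\phi(x_{K+1})-\nabla\phi(z_K)\|\le L\|x_{K+1}-z_K\|\le r_K$. ∎

**Lemma C.3 (Penalty error).** *Let $z$ solve (1), let $(\tilde z,u^*)$ minimize (2), and put $A^2=\operatorname{avg}_j\|\nabla\phi_j(z)\|^2$. Then*
$$S\|\tilde z-z\|\le\frac A{2\sqrt\chi},\qquad\operatorname{avg}_j\|\rho u_j^*\|^2\le A^2.$$

*Proof.* Let $p_j=-\rho u_j^*$ and $B^2=\operatorname{avg}_j\|p_j\|^2$. Optimality gives $p_j=\nabla\phi_j(\tilde z+u_j^*)$, $\operatorname{avg}_jp_j=S(c-\tilde z)$ and $\operatorname{avg}_j\nabla\phi_j(z)=S(c-z)$. By monotonicity and Cauchy–Schwarz,
$$0\le\operatorname{avg}_j\big\langle p_j-\nabla\phi_j(z),\ \tilde z-z-p_j/\rho\big\rangle\le-S\|\tilde z-z\|^2+\frac{AB-B^2}\rho .$$
So $B\le A$ and $\rho S\|\tilde z-z\|^2\le A^2/4$. ∎

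For the next lemma, let $X^*$ minimize $\Phi$, and define
$$V=\Phi(X)+\Phi(W)-2\Phi(X^*)+\tfrac S2(1+\alpha)\|Z-X^*\|^2 .$$
Each of $X,Z,W$ is within squared distance $2V/S$ of $X^*$, and hence so is $Y$. We write $\mathbb E_t$ for the expectation given everything before the estimate of iteration $t$.

**Lemma C.4 (Acceleration).** *Let $\beta\in[0,\frac12]$ and $\xi\in(0,1]$. Consider `ACC` with independent coins, that is, without redrawing. Suppose that in every iteration there are $\Delta,\Gamma\ge0$, determined by the past, such that*
$$\Phi(Y)+\mathbb E_t\langle\tilde g,U-Y\rangle+\tfrac S2\|U-Y\|^2\le\Phi(U)+\Delta \tag{6}$$
*for $U\in\{X^*,X\}$, and the same holds for $U=W$ with $\Delta-\Gamma$ in place of $\Delta$. Put*
$$\mathcal E=4M(\Delta-\beta\Gamma)+\mathbb E_t\|\tilde g-\nabla\Phi(Y)\|^2-\|\nabla\Phi(Y)\|^2,$$
*and suppose that in every iteration*
$$\mathbb E\,\mathcal E\le\alpha M\,\mathbb EV+\frac{\nu_1^2}{16\alpha}. \tag{7}$$
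*Then the output of `ACC`, with redrawing, satisfies $S\operatorname{rms}(X-X^*)\le\xi S\|X_0-X^*\|+\nu_1$.*

**Lemma C.5 (Local routine).** *Let $\phi$ be convex and $L$-smooth, with Moreau envelope $e$ of parameter $\rho$. Given $y$, $\xi_0\in(0,1)$ and $\nu_0>0$, a client can compute a random vector $p$ such that, for every fixed $x$,*
$$e(y)+\mathbb E\langle p,x-y\rangle+\frac{\mathbb E\|p-\nabla e(x)\|^2}{2\rho}\le e(x)+\frac{\xi_0^2\|\nabla\phi(y)\|^2+\nu_0^2}{2\rho}. \tag{8}$$
*Up to powers of $\log((2+L/\rho)/\xi_0)$, it uses $O(\sqrt{1+L/\rho}+\sigma^2/\nu_0^2)$ stochastic gradients of $\phi$.*

These two lemmas are proved in Appendix E. We now analyze the solvers.

**Lemma C.6 (Solvers).** *Let $\mu/64\le S\le2L$. Fix the tracking vectors, the center $c$ and the starting point $x$. Let $z$ and $A$ be as in Lemma C.3. Both solvers return a point $x^+$ with*
$$S\operatorname{rms}(x^+-z)\le\frac{S\|x-z\|+3A}{\sqrt\chi}+\nu. \tag{9}$$
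*Up to constants and powers of $\log(2\kappa\chi)$, their numbers of rounds are*
$$\mathtt{LocalProx}:\quad q+\Big(1+\frac q{\sqrt m}\Big)\sqrt\chi+\frac{\sqrt\kappa}\tau+\frac{\sigma^2}{\tau\nu^2},$$
$$\mathtt{LocalDrift}:\quad q+q\sqrt{\frac\chi m}+\Big(1+\frac{\gamma q}m\Big)\sqrt{\kappa+\frac\chi\gamma}+\frac{\sigma^2}{\gamma\tau\nu^2}.$$

*Proof.* We use $\alpha\le\frac12$, $\alpha M\ge S/2$ and $\xi_0\le1/(16\sqrt\chi)$ throughout.

**Accuracy of `LocalProx`.** Here $X^*=\tilde z$. Put
$$\omega(U)^2=\xi_0^2\operatorname{avg}_j\|\nabla\phi_j(U)\|^2+\nu_0^2,\qquad \Sigma=\operatorname{avg}_j\mathbb E_t\|p_j-\nabla e_j(W)\|^2 .$$
Averaging (8) over the clients gives (6) with $\Delta=\omega(Y)^2/(2\rho)$ and $\Gamma=\Sigma/(2\rho)$. Taking $x=y$ in (8) gives $\operatorname{avg}_j\mathbb E_t\|p_j-\nabla e_j(Y)\|^2\le\omega(Y)^2$. Therefore
$$\mathbb E_t\|\tilde g-\nabla\Phi(Y)\|^2\le\omega(Y)^2+2\hat q\,\Sigma+2\hat q\operatorname{avg}_j\|v_j-\nabla e_j(W)\|^2 .$$

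When the references are renewed, Lemma C.1 and (8) give, conditionally on $W$,
$$\operatorname{rms}(v_j-\nabla e_j(W))\le\omega(W)+\xi_0\big(\omega(W)+\operatorname{rms}(\nabla e_j(W))\big)\le3\omega(W).$$
The coin that decides on a renewal is independent of the current state. By induction, $\mathbb E\operatorname{avg}_j\|v_j-\nabla e_j(W)\|^2\le9\,\mathbb E\omega(W)^2$ in every iteration.

Since $4M=8\rho$ and $\hat q\le2\beta\le1$, the terms in $\Sigma$ have a nonpositive sum. Hence
$$\mathbb E\,\mathcal E\le5\,\mathbb E\omega(Y)^2+18\,\mathbb E\omega(W)^2 .$$
For $U\in\{Y,W\}$, smoothness and Lemma C.3 give
$$\omega(U)^2\le\nu_0^2+3\xi_0^2\big(A^2+L^2\|z-\tilde z\|^2+L^2\|U-\tilde z\|^2\big)\le\nu_0^2+\frac{A^2}{64\chi}+\frac{SV}{128}.$$
So (7) holds with $\nu_1^2=\nu^2+3A^2/\chi$. Lemma C.4 yields
$$S\operatorname{rms}(x^+-\tilde z)\le\frac{S\|x-\tilde z\|+2A}{\sqrt\chi}+\nu .$$
Replacing $\tilde z$ by $z$ on both sides, using Lemma C.3, proves (9).

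**Cost of `LocalProx`.** There are $\tilde O(1/\alpha)=\tilde O(\sqrt\chi)$ iterations. Each takes $b$ rounds and at most two calls of the local routine. A call takes $\tilde O\big(1+(\sqrt{L/\rho}+\alpha\sigma^2/\nu^2)/\tau\big)$ rounds. There are also $\tilde O(1+\beta/\alpha)=\tilde O(1+\sqrt{\chi/m})$ calls of `Send`, each taking $\tilde O(1+q)$ rounds. Since $\chi L/\rho=L/S\le64\kappa$, the sum is as claimed.

**Accuracy of `LocalDrift`.** Consider two points whose difference is $(x',u')$. The Bregman divergence of $\Psi$ between them is at most $\frac M2\|(x',u')\|^2$, because $\gamma\ge1$ and $S\le\rho/\gamma$. Since $\rho\ge2\gamma S$, it is at least
$$\frac S2\|x'\|^2+\frac\rho2\operatorname{avg}_j\|u_j'\|^2\ \ge\ \frac S2\|(x',u')\|^2+\frac\rho4\operatorname{avg}_j\|u'_j\|^2 .$$
So $\Psi$ is $S$-strongly convex and $M$-smooth in the norm (4). The estimate $\tilde g$ is unbiased. Thus (6) holds with $\Delta=0$ and $\Gamma=\frac\rho4\operatorname{avg}_j\|u_j^Y-u_j^W\|^2$.

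Let $a_j=\nabla\phi_j(x^Y+u_j^Y)$. The variance of $\tilde g$ in the norm (4) is at most
$$\frac{\sigma_1^2}m+\frac{\sigma_1^2}\gamma+\hat q\,\sigma_1^2+3\hat q\operatorname{avg}_j\Big[\|a_j+\rho u_j^Y\|^2+\rho^2\|u_j^Y-u_j^W\|^2+\|v_j+\rho u_j^W\|^2\Big].$$
The choice of $b$ gives $3\hat q\le1/\gamma$ and $3\hat q\rho\le\rho/(4\beta m)=\beta M$. We bound the contributions of the three terms in brackets.

- The first is at most $\operatorname{avg}_j\|a_j+\rho u_j^Y\|^2/\gamma\le\|\nabla\Psi(Y)\|^2$.
- The second is at most $4M\beta\Gamma$.
- For the third, use Lemma C.1 and the same induction over renewals as above. Its expectation is at most $\xi_0^2\,\mathbb E\operatorname{avg}_j\|\rho u_j^W\|^2\le2\xi_0^2(A^2+2\rho\,\mathbb EV)$. Here we used Lemma C.3 and $\frac\rho2\operatorname{avg}_j\|u_j^W-u_j^*\|^2\le V$.

The first two are cancelled by the negative terms of $\mathcal E$. Since $\gamma\le m$, we obtain
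$$\mathbb E\,\mathcal E\le\frac{3\sigma_1^2}\gamma+\frac{A^2}{128\chi}+\frac S{64}\,\mathbb EV .$$
So (7) holds with $\nu_1^2=\nu^2+A^2/(16\chi)$. By Lemma C.3,
$$S\|X_0-X^*\|\le S\|x-\tilde z\|+\frac{\sqrt\gamma A}\chi\le S\|x-z\|+A .$$
Lemmas C.4 and C.3 now give (9).

**Cost of `LocalDrift`.** There are $\tilde O(1/\alpha)=\tilde O(\sqrt{\kappa+\chi/\gamma})$ iterations. Each takes $O\big(b+\alpha\sigma^2/(\gamma\tau\nu^2)\big)$ rounds. There are $\tilde O(1+\beta/\alpha)$ calls of `Send`. Since $\beta/\alpha=\sqrt{\chi/m}\le\sqrt{\chi/\gamma}$, the sum is as claimed. ∎

### C.1 Main result for the PL/strongly convex setting

Let $\gamma$ be the parameter of `LocalDrift`, and set $\gamma=1$ if `LocalProx` is used. Choose
$$\Lambda=\max\{\lambda_\epsilon,\gamma\},\qquad J=\big\lceil\log_2(1+G_0/\sqrt{\mu\epsilon})\big\rceil .$$
Then $\chi\ge2\gamma$. Assumption 4 holds with both $(\lambda,\zeta)$ and $(\kappa,0)$. So there are vectors $h_j$ with $\operatorname{avg}_j\|\nabla f_j(x)-h_j\|^2\le\Lambda(\|\nabla f(x)\|^2+\mu\epsilon)$ for all $x$. For any random point $x$ and any number $G\ge\sqrt{\mu\epsilon}$, it follows that
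$$\operatorname{rms}(\nabla f(x))\le G\quad\Longrightarrow\quad\operatorname{rms}(\nabla f_j(x)-h_j)\le2\sqrt\Lambda\,G. \tag{10}$$

Say that $I(G)$ holds if
$$\operatorname{rms}(\nabla f(w))\le G\qquad\text{and}\qquad\operatorname{rms}(\hat h_j-h_j)\le8\sqrt\Lambda\,G .$$
By (10) at $x=0$, $I(\max\{G_0,\sqrt{\mu\epsilon}\})$ holds initially. We claim that for $G\ge\sqrt{\mu\epsilon}$, one repetition of Algorithm 2 turns $I(G)$ into $I(G/2)$.

**Tracking.** By (10), $\operatorname{rms}(a_j-h_j)\le3\sqrt\Lambda G$, so $\operatorname{rms}(a_j-\hat h_j)\le11\sqrt\Lambda G$. After step 1, Lemma C.1 gives $\operatorname{rms}(\hat h_j-h_j)\le4\sqrt\Lambda G$. This is the second half of $I(G/2)$.

The family $\nabla\phi_j(x)$ has mean $\nabla f(x)$. Its deviations from the mean are those of the family $\nabla f_j(x)-\hat h_j$. So whenever $\operatorname{rms}(\nabla f(x))\le G$,
$$\operatorname{rms}(\nabla\phi_j(x))\le G+2\sqrt\Lambda G+4\sqrt\Lambda G\le7\sqrt\Lambda\,G .$$

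**Ladder.** Apply Lemma C.2 with $\phi=f$. By the definition of $z_0$ and the PL inequality,
$$\frac{\|\nabla f(z_0)\|^2}{2S_0}=\frac{S_0}2\|z_0-w\|^2\le f(w)-f^*\le\frac{\|\nabla f(w)\|^2}{2\mu}.$$
Hence $S_0\operatorname{rms}(x_0-z_0)=\operatorname{rms}(\nabla f(z_0))\le G/8$.

We show by induction that $\operatorname{rms}(r_k)\le\theta G$. Suppose this holds for all indices below $k$. Lemma C.2 and the bound on $z_0$ give
$$S_k\operatorname{rms}(x_k-z_k)\le G,\qquad\operatorname{rms}(\nabla f(z_k))\le G/8+k\theta G\le G .$$
Apply (9) conditionally on the past, and then use the triangle inequality for rms:
$$\operatorname{rms}(r_k)\le\frac{G+21\sqrt\Lambda G}{\sqrt\chi}+\nu\le\theta G .$$
Part 3 of Lemma C.2 now gives $\operatorname{rms}(\nabla f(x_{K+1}))\le G/8+G/4\le G/2$. This proves the claim.

Since $I(G)$ implies $I(G')$ for $G'\ge G$, after $J$ repetitions $I(\sqrt{\mu\epsilon})$ holds. The PL inequality gives $\mathbb Ef(\hat w)-f^*\le\epsilon/2$.

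**Number of rounds.** Step 1 takes $O(1+q+N/\Lambda)$ rounds. Note that $\Lambda/\gamma\le\lambda_\epsilon\le\kappa$ and $q\sqrt{\Lambda/m}\le q+q\sqrt{\lambda_\epsilon/m}$. Put $P=q\sqrt\kappa/m$. By Lemma C.6, up to powers of $\log(2\kappa m)$, one repetition costs
$$\begin{aligned}\mathtt{LocalProx}:&\quad q+(1+q/\sqrt m)\sqrt{\lambda_\epsilon}+\sqrt\kappa/\tau+N,\\ \mathtt{LocalDrift}:&\quad q+q\sqrt{\lambda_\epsilon/m}+\sqrt\kappa+\gamma P+N/\gamma .\end{aligned} \tag{11}$$
If $N\le\sqrt\kappa+\sqrt{NP}$, use `LocalProx`. Otherwise $N>P$, and we use `LocalDrift` with
$$\gamma=\min\{m,\sqrt{N/P}\}\ge1,$$
where $\gamma=m$ if $q=0$. Then $\gamma P+N/\gamma\le2\sqrt{NP}+N/m$. In both cases the cost in (11) is $O(R_\star)$. ∎

### C.2 Main result for the general convex setting

Let $\mu=\epsilon/D^2$, $F_j=f_j+\frac\mu2\|\cdot\|^2$ and $F=\operatorname{avg}_jF_j$. The minimizer $w_\mu$ of $F$ satisfies $\|w_\mu\|\le D$, so $\|\nabla f(w_\mu)\|\le\mu D$. Monotonicity gives $\|\nabla f(x)-\nabla f(w_\mu)\|\le\|\nabla F(x)\|$. Hence
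$$\|\nabla f(x)\|^2\le2\|\nabla F(x)\|^2+2\mu\epsilon .$$
Let $\bar h=\operatorname{avg}_jh_j$. Splitting a second moment into squared mean and variance,
$$\operatorname{avg}_j\|\nabla F_j(x)-(h_j-\bar h)\|^2\le\|\nabla F(x)\|^2+\operatorname{avg}_j\|\nabla f_j(x)-h_j\|^2\le3\lambda\|\nabla F(x)\|^2+2\lambda\mu\epsilon+\zeta^2 .$$
So passing from $f_j$ to $F_j$ increases $\lambda_\epsilon$ by a factor of at most $5$ and $\kappa$ by a factor of at most $2$. It leaves $G_0$ and $\sigma$ unchanged. Appendix C.1 gives $\mathbb EF(\hat w)-\min F\le\epsilon/2$ in the stated number of rounds. Therefore $\mathbb Ef(\hat w)-f^*\le\epsilon/2+\mu D^2/2=\epsilon$. ∎

## D Results for the Lower Bound

All instances use the erasure compressor: $Q(x)=(1+q)x$ with probability $1/(1+q)$, and $Q(x)=0$ otherwise. It satisfies Assumption 2. In the first case we say the message is *delivered*.

It suffices to prove each term of (5) on its own instance. We treat the strongly convex class. Every instance has $\|w^*\|^2\le48\epsilon/\mu$, so the convex case follows by taking $\mu=48\epsilon/D^2$. This changes $R_\star$ by at most a constant factor.

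### D.1 The term $q$ and the chain instances

In dimension one, let $f_1(x)=\frac\mu2x^2-m\mu rx$ and $f_j(x)=\frac\mu2x^2$ for $j>1$, where $\mu r^2=6\epsilon$. Assumption 4 holds with $(1,0)$, and $\operatorname{avg}_jf_j'(0)^2=6m\mu\epsilon$. Until a message of client 1 is delivered, the output is $0$ and its error is $3\epsilon$. So a delivery must occur with probability at least $2/3$, which gives
$$R\ge\tfrac23(1+q). \tag{12}$$

The other instances are chains in $\mathbb R^{2\ell}$, for an integer $\ell\ge1$. Define $r>0$ by $\mu\ell r^2=24\epsilon$, and let $a=8\mu\ell^2$. Let $H$ be the Huber function whose derivative $H'(t)$ is $t$ clipped to $[-\frac r{2\ell},\frac r{2\ell}]$. Thus
$$(aH')^2\le384\,\mu\epsilon\ell. \tag{13}$$
Each link $i\in\{1,\dots,2\ell\}$ is *owned* by exactly $n$ clients. With the constant $x_0=r$, set
$$f_j(x)=\frac\mu2\|x\|^2+\frac{am}n\sum_{i\text{ owned by }j}H(x_{i-1}-x_i).$$
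Then $f(x)=\frac\mu2\|x\|^2+a\sum_iH(x_{i-1}-x_i)$.

We will always have $16\ell^2m/n\le\kappa$. By (13), $\operatorname{avg}_j\|\nabla f_j(0)\|^2\le384\mu\epsilon\ell m/n\le24\kappa\mu\epsilon\le G_0^2$.

Clipping the coordinates to $[0,r]$ does not increase $f$, so $w^*\in[0,r]^{2\ell}$. Summing the optimality conditions over the coordinates $k\ge i$ gives
$$aH'(w^*_{i-1}-w^*_i)=\mu\sum_{k\ge i}w_k^*\le2\mu\ell r .$$
Hence $w^*_{i-1}-w_i^*\le r/(4\ell)$, and every coordinate of $w^*$ is at least $r/2$.

The *level* of the server or of a client is the largest coordinate index it is allowed to use. It is initially $0$. If the server's level is below $\ell$, strong convexity shows that the error is at least $\mu\ell r^2/8=3\epsilon$. Therefore
$$\Pr[\text{the server reaches level }\ell\text{ within }R\text{ rounds}]\ge2/3. \tag{14}$$
A query raises a client's level by at most one. It can raise it from $i$ to $i+1$ only if that client owns link $i+1$.

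### D.2 The terms in $\lambda_\epsilon$ and $\tau$

Let
$$\Lambda'=\min\Big\{\kappa,\ \max\Big\{\lambda,\frac{\zeta^2}{96\mu\epsilon}\Big\}\Big\}\ge\frac{\lambda_\epsilon}{97}.$$
Give the odd links to $n$ clients and the even links to $n$ other clients. Take $\ell=\lfloor\sqrt{(\Lambda'-1)n/(16m)}\rfloor$, and suppose for now that $\ell\ge1$.

The links of one client involve disjoint coordinates. So each $f_j$ is smooth with constant $\mu+2am/n\le\Lambda'\mu\le L$. If $\Lambda'\le\lambda$, Assumption 4 follows from this smoothness, by the first case listed after the assumption. Otherwise $96\Lambda'\mu\epsilon\le\zeta^2$, and by (13),
$$\operatorname{avg}_j\|\nabla f_j(x)\|^2-\|\nabla f(x)\|^2\le\operatorname{avg}_j\|\nabla f_j(x)-\mu x\|^2\le4\ell\cdot\frac mn\cdot384\mu\epsilon\ell\le\zeta^2 .$$
So Assumption 4 holds with $h_j=0$.

No client owns two consecutive links. By induction, when the server is at level $i$, every client is at level at most $i+1$, with equality only for owners of link $i+1$. The server therefore gains at most one level per round, and only if a message of such an owner is delivered.

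By (14), $n=\lfloor m/2\rfloor$ gives $R\ge\ell$. For $n=1$, Markov's inequality gives $R\ge\frac23(1+q)\ell$. The case $\ell=0$ is covered by (12). Together,
$$R=\Omega\big((1+q/\sqrt m)\sqrt{\lambda_\epsilon}\big).$$

Next, let all clients own all links, with $\ell\le\ell_{\max}:=\lfloor\sqrt{(\kappa-1)/32}\rfloor$. The clients are identical, so Assumption 4 holds with $(1,0)$. They are smooth with constant $\mu+4a\le L$. No level exceeds $\tau R$, so $R\ge\ell_{\max}/\tau=\Omega(\sqrt\kappa/\tau)$.

### D.3 The terms in $N$

Keep the identical clients, and assume $\sigma>0$. Let $\pi=\min\{1,384\mu\epsilon\ell/\sigma^2\}$. Each query comes with an independent coin that succeeds with probability $\pi$. Suppose the last nonzero coordinate of the query is $i<2\ell$, with $i=0$ for the zero vector. The oracle multiplies coordinate $i+1$ of the gradient by $1/\pi$ on success and by $0$ otherwise. By (13), Assumption 3 holds.

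A query can raise a level only if its coin succeeds. Put $\varpi=384\ell/N\ge\tau\pi$. The expected total number of successes is at most $mR\varpi$. So (14) gives $mR\varpi\ge2\ell/3$, that is, $R=\Omega(N/m)$.

For the last term, draw all query coins and all erasures in advance. A *relay of weight* $i_1+\dots+i_k$ consists of rounds $0=t_0<t_1<\dots<t_k$, clients $j_1,\dots,j_k$, and integers $i_1,\dots,i_k\ge1$, such that for each $l$:

- client $j_l$ has at least $i_l$ successful coins in rounds $t_{l-1}+1,\dots,t_l$;
- its message in round $t_l$ is delivered.

We claim that if the server has level $i$ after round $t$, then there is a relay of weight $i$ that ends by round $t$. The proof is by induction on $i$, with the empty relay for $i=0$.

Let $t'$ be the round in which the server first reached level $i$, through a message of client $j$. Let $t''<t'$ be the last earlier round in which a broadcast raised the level of client $j$, or $t''=0$ if there is none. Let $i''<i$ be the server's level after round $t''$. Then client $j$ had at least $i-i''$ successes in rounds $t''+1,\dots,t'$. Appending this segment to a relay for $i''$ proves the claim.

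Different segments involve disjoint rounds, so they are independent. A given segment of length $t$ and weight $i$ occurs with probability at most $(\varpi t)^i/(i!\,(1+q))$.

Fix $s\ge6\varpi$. A relay of weight at least $\ell$ that ends by round $R$ satisfies $e^{s(R-t_k)}e^{\sum_li_l-\ell}\ge1$. Insert this factor in a union bound over all relays. The probability in (14) is then at most $e^{sR-\ell}\sum_{k\ge1}B^k$, where
$$B=\frac m{1+q}\sum_{t\ge1}e^{-st}\big(e^{e\varpi t}-1\big)\le\frac{em\varpi}{1+q}\sum_{t\ge1}te^{-st/2}=\frac{em\varpi}{4(1+q)\sinh^2(s/4)} .$$
The inequality uses $e^y-1\le ye^y$ and $e\varpi\le s/2$. Choose
$$s=\max\Big\{6\varpi,\ 4\operatorname{arsinh}\sqrt{\frac{2m\varpi}{1+q}}\Big\}.$$
Then $B\le1/2$, so (14) gives $e^{sR-\ell}\ge2/3$. Hence $R\ge\ell/(2s)$. We use this bound twice.

- Take $\ell=\ell_{\max}$ and use $\operatorname{arsinh}y\le y$. This gives $R=\Omega\big(\min\{N,\sqrt{qN\sqrt\kappa/m}\}\big)$.
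- If $N\ge1$, take $\ell=\min\{\ell_{\max},\lfloor N\rfloor\}$. Then $\varpi\le384$ and $s=O(\log(2m))$, so $R=\Omega\big(\min\{N,\sqrt\kappa\}/\log(2m)\big)$. For $N<1$, the same bound follows from (12).

Together these bounds give the last term of (5). This proves Theorem 5.2. ∎

### D.4 Minibatch methods

To prove the claim in Remark 3, let client 1 own all links, so that $n=1$. Take $\ell=\lfloor\sqrt{(\kappa-1)/(32m)}\rfloor$. If $\ell=0$, use (12). Otherwise each client is smooth with constant $\mu+4am\le L$.

Let $\psi=f-\frac\mu2\|\cdot\|^2$, which is convex. Then
$$\operatorname{avg}_j\|\nabla f_j(x)-\nabla f_j(w^*)\|^2=\|\nabla f(x)\|^2+(m-1)\|\nabla\psi(x)-\nabla\psi(w^*)\|^2\le m\|\nabla f(x)\|^2,$$
where the inequality follows from monotonicity of $\nabla\psi$. So Assumption 4 holds with $(m,0)$.

In a minibatch method, client 1 is at most one level ahead of the server. Each new level therefore needs a delivered message from client 1. By (14), $R\ge\frac23(1+q)\ell=\Omega(q\sqrt{\kappa/m})$. ∎

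## E Deferred Proofs

### E.1 Proof of Lemma C.4

Write $X^+,Z^+,V^+$ for the values after one iteration. The point $Z^+$ minimizes the quadratic
$$U\mapsto\alpha\langle\tilde g,U-Z\rangle+\frac{\alpha S}2\|U-Y\|^2+\frac S2\|U-Z\|^2 .$$
This quadratic has curvature $(1+\alpha)S$, and its minimum is at least $-\alpha^2\|\tilde g\|^2/(2S)=-\|\tilde g\|^2/(8M)$. Evaluating it at $X^*$ gives
$$\frac{(1+\alpha)S}2\|Z^+-X^*\|^2\le\frac S2\|Z-X^*\|^2+\alpha\langle\tilde g,X^*-Z\rangle+\frac{\alpha S}2\|X^*-Y\|^2+\frac{\|\tilde g\|^2}{8M}.$$
Smoothness gives
$$\Phi(X^+)\le\Phi(Y)+\frac{\|\tilde g-\nabla\Phi(Y)\|^2-\|\nabla\Phi(Y)\|^2}{4M}-\frac{\|\tilde g\|^2}{8M}.$$
By the definition of $Y$,
$$\alpha(X^*-Z)=\alpha(X^*-Y)+\beta(W-Y)+(1-\alpha-\beta)(X-Y).$$
Add the two inequalities, take $\mathbb E_t$, and apply (6) to these three terms. With the normalization $\Phi(X^*)=0$,
$$\mathbb E_t\Big[\Phi(X^+)+\frac{(1+\alpha)S}2\|Z^+-X^*\|^2\Big]\le(1-\alpha-\beta)\Phi(X)+\beta\Phi(W)+\frac S2\|Z-X^*\|^2+\frac{\mathcal E}{4M}.$$
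The new value of $\Phi(W)$ has conditional mean $(\beta+\frac\alpha2)\Phi(X)+(1-\beta-\frac\alpha2)\Phi(W)$. Also $(1+\alpha)(1-\frac\alpha2)\ge1$. Hence $\mathbb E_tV^+\le(1-\frac\alpha2)V+\mathcal E/(4M)$. By (7),
$$\mathbb EV^+\le\Big(1-\frac\alpha4\Big)\mathbb EV+\frac{\nu_1^2}{64\alpha M}.$$
Initially $V\le2M\|X_0-X^*\|^2$. After $T$ iterations,
$$S^2\,\mathbb E\|X-X^*\|^2\le2S\,\mathbb EV\le\tfrac12\xi^2S^2\|X_0-X^*\|^2+\tfrac12\nu_1^2 .$$
Redrawing the coins conditions the run on an event that, by Markov's inequality, has probability at least $1/2$. This at most doubles the expectation. ∎

### E.2 Proof of Lemma C.5

The client runs the ladder of Lemma C.2 on $\phi$, with $S_0=\rho$ and $c_0=x_0=y$. Let $K'\ge0$ be the first index with $S_{K'}\ge L$, and put
$$\xi'=\frac{\xi_0}{8(K'+1)},\qquad\nu'=\frac{\nu_0}{8(K'+1)} .$$
At level $k$, it computes $x_{k+1}$ by `ACC` on $\phi+\frac{S_k}2\|\cdot-c_k\|^2$, starting from $x_k$. It uses $M=L+S_k$, $\beta=0$, $\xi=\xi'$, and minibatch gradients of variance at most $\nu'^2/(16\alpha)$.

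Lemma C.4 applies with $\Delta=\Gamma=0$ and gives
$$\operatorname{rms}(r_k)\le\xi'S_k\operatorname{rms}(x_k-z_k)+\nu' .$$
Each level takes $\tilde O(\sqrt{1+L/\rho}+\sigma^2/\nu_0^2)$ queries.

We have $S_0\|x_0-z_0\|=\|\nabla e(y)\|\le\|\nabla\phi(y)\|$ and $3\xi'\le1/2$. Part 1 of Lemma C.2 and induction give $\operatorname{rms}(r_k)\le\xi'\|\nabla\phi(y)\|+2\nu'$ for all $k$.

Let $\hat x=x_{K'+1}$, $\;g=\nabla\phi(\hat x)$ and $s=g+\rho(\hat x-y)$. Since $\nabla\phi(z_0)+\rho(z_0-y)=0$, part 3 of Lemma C.2 gives $\|s\|\le2\sum_kr_k$. Therefore
$$\mathbb E\|s\|^2\le\Big(\frac{\xi_0\|\nabla\phi(y)\|}4+\frac{\nu_0}2\Big)^2\le\xi_0^2\|\nabla\phi(y)\|^2+\frac{\nu_0^2}2 .$$
The client outputs a fresh minibatch estimate $p$ of $g$ with variance at most $\nu_0^2/2$.

Fix $x$, and let $x'=x-\nabla e(x)/\rho$. Convexity of $\phi$ between $\hat x$ and $x'$ gives
$$e(x)=\phi(x')+\frac{\|\nabla e(x)\|^2}{2\rho}\ge\phi(\hat x)+\langle g,x-\hat x\rangle+\frac{\|g-\nabla e(x)\|^2-\|g\|^2}{2\rho}.$$
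Substitute $\phi(\hat x)\ge e(y)-\frac\rho2\|\hat x-y\|^2$ and complete the square:
$$e(x)\ge e(y)+\langle g,x-y\rangle+\frac{\|g-\nabla e(x)\|^2-\|s\|^2}{2\rho}.$$
Now take expectations. Since $\mathbb Ep=\mathbb Eg$ and $\mathbb E\|p-\nabla e(x)\|^2\le\mathbb E\|g-\nabla e(x)\|^2+\nu_0^2/2$, inequality (8) follows. ∎
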